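# Polynomial-time Bayesian learning in the proportional limit for shallow Convolutional Neural Networks with small, bounded filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of feature learning in finite-width convolutional networks (CNNs) concern the Bayesian posterior when the number of examples $P$ is proportional to the number of channels $N$. For non-linear networks these theories are approximate, and they are tested against Langevin simulations that have no convergence guarantee. We study the exact posterior of a one hidden layer CNN with a Lipschitz activation, at fixed positive temperature, with filters of fixed size and bounded norm. Inputs and labels are bounded but otherwise arbitrary, and the number of patches is unrestricted. We prove that this posterior can be sampled in polynomial time for every fixed bound on $P/N$. The degree of the polynomial depends on the fixed parameters. Langevin dynamics itself thermalizes in polynomial time if there are at most $N^{1-\eta}$ patches, or if an explicit load parameter is at most a constant smaller than $8$. The value $8$ is optimal: above it, weight sharing can produce a symmetry breaking that makes relaxation exponentially slow. Finally, if $P$ may grow as $N^{1+\varepsilon}$, sampling is NP-hard for a soft-threshold activation and filters of size two.

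## I. Introduction

A Bayesian CNN with infinitely many channels is a Gaussian process, and without pooling its kernel ignores weight sharing [1]. Finite CNNs often outperform this limit [2]. Statistical mechanics studies the difference in the proportional limit, where $P,N\to\infty$ at fixed $\alpha_c=P/N$ [3,4]. Aiudi et al. [5] used a heuristic Gaussian equivalence to derive an effective action for shallow CNNs, in which the kernel is renormalized by a matrix indexed by pairs of patches. Their derivation is designed for a few large patches. Approximate theories for other geometries and depths appear in Refs. [6,7], and a rigorous large deviation principle is known at fixed $P$ [8].

The experiments in Refs. [5–7] run Langevin dynamics on a non-convex energy and treat the result as a posterior sample. This raises two questions:

(i) Can any efficient algorithm reach the posterior of a non-linear CNN in the proportional limit, on arbitrary data?

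(ii) When does Langevin dynamics reach it, and what is the role of weight sharing?

The guarantees we know of do not answer them. McDonald and Barron [9] fix the readout and need a number of parameters quadratic in $P$. Tiwary, Jhajharia and Banerjee [10] treat wide classifiers; their sufficient width depends on the geometry of the inputs and becomes $N\gg P$ for orthonormal data. Wang's criterion for mean-field systems [11] needs a single-particle Poincaré inequality that is uniform over all configurations. Here the potential felt by one filter can be of order $N$. For filters of fixed size, Ergen and Pilanci [12] showed that the *minimum* of the regularized loss of certain ReLU CNNs can be found in polynomial time. Sampling also involves an entropic log-determinant, which is concave in the kernel.

We answer both questions for the architecture of Ref. [5], with filters of fixed size and bounded norm, at fixed positive temperature. We use no Gaussian equivalence and no model for the data.

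# Results

## II. CNNs with small filters can be sampled efficiently throughout the proportional regime

An input consists of $D$ patches $x_i\in\mathbb R^M$, which may overlap. The network is

$$f_{\rm CNN}(x)=\frac1{\sqrt{\lambda_1ND}}\sum_{a=1}^N\sum_{i=1}^D v_i^a\,\sigma(w_a\cdot x_i).$$

The normalization of the first layer is absorbed in the inputs. Under the prior all weights are independent and the $v_i^a$ are standard Gaussian. Each filter $w_a$ has law $\gamma$, the standard Gaussian conditioned on the ball $\Omega=\{|w|\le R\}$. This conditioning is the only change from the model of Ref. [5]. The posterior has density

$$Z^{-1}\exp\Big(-\frac1{2T}\sum_{\mu=1}^P[y^\mu-f_{\rm CNN}(x^\mu)]^2\Big)$$

with respect to the prior. We write $\pi$ for its marginal on the filters.

**Assumption (H).** The Lipschitz function $\sigma$ and the positive numbers $M,R,T,\lambda_1,\alpha,B$ are fixed, and

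$$P\le\alpha N,\qquad |x_i^\mu|\le B,\qquad |y^\mu|\le B .$$

Constants and exponents may depend on the fixed quantities, but not on $N$, $D$ or the data. Algorithms are counted in real operations, with evaluations of $\sigma$ at unit cost.

**Theorem 1.** *Under (H), there is a randomized algorithm that takes the data and $\delta\in(0,1/2)$ and runs in time polynomial in $N$, $D$ and $1/\delta$. It returns weights whose law is within total variation $\delta$ of the posterior. It also returns $Z$ with relative error at most $\delta$, with probability at least $1-\delta$.*

The ratio $\alpha$ need not be small, so the theorem applies on both sides of any phase transition.

## III. A sharp threshold for the thermalization of Langevin dynamics

Let $\tau_L$ be the smallest constant such that $\mathrm{Var}\,f\le\tau_L\,\mathbb E|\nabla f|^2$ under the posterior. It is the relaxation time of the Langevin diffusion on all the weights, reflected at the boundary of $\Omega$.

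The Gibbs sampler redraws a randomly chosen filter from its conditional law under $\pi$. Its relaxation time $\tau_G$, in units of $N$ updates, is the smallest constant such that

$$\mathrm{Var}_\pi f\le\tau_G\sum_a\mathbb E_\pi\mathrm{Var}(f\mid w_{-a}),$$

where $w_{-a}$ denotes all filters except $w_a$. Define the *load*

$$\Lambda=\frac{1}{\lambda_1TND}\,\sup_{w\in\Omega}\sum_{\mu,i}\sigma(w\cdot x_i^\mu)^2 .$$

For tanh or erf, $\Lambda\le\alpha_c/(\lambda_1T)$. The load does not involve the labels.

**Theorem 2.** *Assume (H), and fix $\Lambda_0\in(0,8)$ and $\eta\in(0,1]$. As $N\to\infty$, uniformly in the data:*

*(a) if $\Lambda\le\Lambda_0$, then $\tau_G\le(1-\Lambda_0/8)^{-1}+o(1)$, for any $D$;*

*(b) if $D\le N^{1-\eta}$, then $\tau_G\le1+o(1)$, for any load.*

*In both cases, for large $N$, we have $\tau_L\le N^C$. The Langevin diffusion started from the prior is then within total variation $\delta$ of the posterior at time $N^C/\delta$.*

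**Theorem 3.** *Let $\sigma=\tanh$, $M=2$, $R=T=\lambda_1=1$ and $\alpha>8$. There are constants $B,c>0$ and datasets satisfying (H), with $N\to\infty$, $D=P/2$ and $\Lambda\le\alpha$, for which $\tau_G,\tau_L\ge e^{cN}$.*

Slow thermalization thus requires filters that are shared across a nearly extensive number of patches. In the example, the shared filters spontaneously select one of two equivalent families of features.

Fast thermalization is compatible with feature learning. Appendix F gives data, at any fixed $\alpha_c>0$, for which entries of the similarity matrix of internal representations studied in Ref. [5] change by order one.

## IV. Beyond the proportional regime, sampling is NP-hard

**Theorem 4.** *Let $\sigma(u)=\operatorname{sign}(u)\max(|u|-1,0)$, $M=B=2$ and $R=T=\lambda_1=1$, and fix $\varepsilon\in(0,1]$. Suppose a randomized polynomial-time algorithm samples $\pi$ within total variation $1/4$ on all datasets bounded by $B$ with $P\le N^{1+\varepsilon}$. Then* NP = RP.

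The linear relation between $P$ and $N$ in Theorem 1 therefore cannot be improved by any power.

| Regime | Langevin relaxation time | Sampling |
|---|---|---|
| $P\le\alpha N$, $D\le N^{1-\eta}$ | polynomial | polynomial |
| $P\le\alpha N$, $\Lambda\le\Lambda_0<8$ | polynomial | polynomial |
| $P\le\alpha N$, any $D$ and $\Lambda$ | can be exponential | polynomial |
| $P\le N^{1+\varepsilon}$ | can be exponential | NP-hard for some $\sigma$ |

*Table I. Summary for bounded data, bounded filters of fixed size and fixed $T>0$.*

## V. A mechanism for fast mixing: screening by the readout

Once the readout is integrated out, two channels interact through the sum of two terms.

- The term that comes from the labels can be large, but it forms a positive semidefinite matrix and does not slow the dynamics.
- The term that comes from the determinant is attractive. The other channels screen it, and its total strength is at most $\Lambda/8$.

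If each filter is confined to a small cell, the attraction is almost constant within cells and has little effect. This gives the following statement, from which Theorem 1 follows by enumerating the occupation numbers of the cells.

**Proposition 5.** *Under (H), there is a fixed partition of $\Omega$ into finitely many convex cells with the following property. Fix $\nu>0$ and let $N$ be large. Condition $\pi$ on any allocation of channels to cells that puts at least $\nu N$ channels in every cell. The conditioned measure has $\tau_G\le2$.*

The description of the interaction holds only outside a set of bad configurations. We show that eigenfunctions with small eigenvalue put negligible mass on that set. This excludes an interval from the spectrum, and by continuity in the temperature the spectral gap cannot cross it.

Several ideas come from earlier work. Lemma 7 is a Bochner-type inequality in the spirit of Refs. [13,14]. Positive semidefinite interactions are discarded in a similar way in Refs. [11,14]. Excluding a spectral interval is familiar from trickle-down arguments [15], and continuing a gap along a path from the stability theory of quantum spin systems [16]. Enumerating a low-dimensional attractive part follows Ref. [17].

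## VI. Discussion

For small bounded filters, exact Bayesian learning is tractable in the whole proportional regime, and in the worst case it is intractable at any higher power of the width.

The results have limits. The exponents are large, so the algorithms are not proposed as practical ones. Filters whose size grows with $P$ are not covered, so we neither confirm nor refute the effective action of Ref. [5]. Theorem 2(b) is false without the bound on the filter norm (Appendix F). We do not know whether Theorem 1 survives without that bound, at zero temperature, or with more layers.

## References

[1] R. Novak et al., ICLR (2019), arXiv:1810.05148.
[2] J. Lee et al., NeurIPS (2020), arXiv:2007.15801.
[3] Q. Li and H. Sompolinsky, Phys. Rev. X **11**, 031059 (2021).
[4] S. Ariosto, R. Pacelli, M. Pastore, F. Ginelli, M. Gherardi and P. Rotondo, arXiv:2209.04882.
[5] R. Aiudi, R. Pacelli, A. Vezzani, R. Burioni and P. Rotondo, arXiv:2307.11807.
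[6] I. Seroussi, G. Naveh and Z. Ringel, Nat. Commun. **14**, 908 (2023).
[7] P. Baglioni et al., arXiv:2605.29684.
[8] F. Bassetti, V. De Palma and L. Ladelli, arXiv:2603.06023.
[9] C. McDonald and A. R. Barron, arXiv:2411.17667.
[10] N. Tiwary, M. Jhajharia and A. Banerjee, arXiv:2611.38578.
[11] S. Wang, arXiv:2408.03283.
[12] T. Ergen and M. Pilanci, *Implicit convex regularizers of CNN architectures*, ICLR (2021).
[13] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta, J. Funct. Anal. **232**, 222 (2006).
[14] Y. Kondratiev, T. Kuna and N. Ohlerich, Electron. J. Probab. **18** (2013).
[15] I. Oppenheim, Discrete Comput. Geom. **59**, 293 (2018).
[16] S. Bravyi, M. Hastings and S. Michalakis, J. Math. Phys. **51**, 093512 (2010).
[17] F. Koehler, H. Lee and A. Risteski, *Sampling approximately low-rank Ising models*, COLT (2022).
[18] M. Jerrum, L. Valiant and V. Vazirani, Theor. Comput. Sci. **43**, 169 (1986).
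[19] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
[20] P. Alimonti and V. Kann, Theor. Comput. Sci. **237**, 123 (2000).

## Appendix A: The energy of a single channel

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_2$ for the norm of $L^2(\pi)$. Replace $y$ by $y/\sqrt T$. Let $\Phi(w)$ be the $P\times D$ matrix with entries $\sigma(w\cdot x_i^\mu)/\sqrt{\lambda_1TND}$. By (H), there is a constant $C_0$ such that

$$|\Phi(w)|^2\le\Lambda\le C_0,\qquad|\Phi(w)-\Phi(w')|\le C_0|w-w'|,\qquad|y|^2\le C_0N.\tag{A1}$$

Put $\Phi_a=\Phi(w_a)$, $K=\sum_a\Phi_a\Phi_a^\top$ and $G=(I+K)^{-1}$. Integrating out the readout gives

$$d\pi=Z^{-1}e^{-\Psi(K)}\,d\gamma^{\otimes N},\qquad\Psi(K)=\tfrac12\log\det(I+K)+\tfrac12y^\top Gy\in[0,C_0N].$$

Raising the temperature replaces $(\Phi,y)$ by $(s\Phi,sy)$ with $s\in[0,1]$. This preserves (A1), and differentiation gives $|\partial_s\Psi|\le CN$.

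Fix closed convex cells $\Omega_1,\dots,\Omega_J$ that cover $\Omega$ and have disjoint non-empty interiors. In Appendices A–C, $\pi$ is conditioned on an allocation with at least $\nu N$ channels per cell. The unconditioned measure is the case $J=\nu=1$. Constants may also depend on the cells, on $\nu$ and on $\eta$. Let $\gamma_a$ be $\gamma$ conditioned on the cell of channel $a$. By convexity, for $w$ in that cell and $r\le1$,

$$\gamma_a\{w':|w'-w|\le r\}\ge cr^M.\tag{A2}$$

Let $K_{-S}$ and $G_{-S}$ be the matrices obtained by removing the channels in $S$. The conditional law of $w_a$ is $e^{u_a}\gamma_a/Z_a$, where $u_a(w)=\Psi(K_{-a})-\Psi(K_{-a}+\Phi(w)\Phi(w)^\top)$. Both $u_a(\cdot)$ and $Z_a$ depend only on $w_{-a}$. By the Woodbury identity,

$$u_a(w)=\tfrac12p^\top Y^{-1}p-\tfrac12\log\det Y,\qquad p=\Phi(w)^\top G_{-a}y,\quad Y=I+\Phi(w)^\top G_{-a}\Phi(w).$$

Since $Y\succeq I$ and $\operatorname{tr}(Y-I)\le\Lambda$,

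$$\frac{|p|^2}{2(1+\Lambda)}-\frac\Lambda2\le u_a(w)\le\frac{|p|^2}2.\tag{A3}$$

Let $z_a=\Phi_a^\top Gy$. At $w=w_a$ we have $p=Yz_a$. Also $GKG\preceq I/4$. Hence

$$u_a(w_a)\le\tfrac12(1+\Lambda)|z_a|^2,\qquad\sum_a|z_a|^2=y^\top GKGy\le C_0N/4.\tag{A4}$$

Call channel $a$ *ordinary* if $|z_a|^2\le C_0/\nu$. In every configuration all but at most $\nu N/4$ channels are ordinary, and ordinary channels have $u_a(w_a)\le C$.

Finally, define the field strength $\zeta=\sup_{w\in\Omega}|\Phi(w)^\top Gy|$, and define $\zeta_{-S}$ in the same way from $G_{-S}$. The resolvent identity reads

$$G_{-S}-G=\sum_{a\in S}G_{-S}\Phi_a\Phi_a^\top G=\sum_{a\in S}G\Phi_a\Phi_a^\top G_{-S}.$$

It gives

$$|\Phi(w)^\top(G_{-a}-G)y|\le\Lambda|z_a|,\qquad\frac{\zeta}{1+|S|\Lambda}\le\zeta_{-S}\le(1+|S|\Lambda)\zeta.\tag{A5}$$

## Appendix B: Slow modes avoid bad configurations

Take $\eta$ as in Theorem 2(b), and $\eta=1$ in the other cases. Set

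$$r=N^{-\eta/(4M)},\qquad\theta=\frac{\eta}{16M}.$$

Let $\mathcal F$ be the set of configurations with $\zeta>N^\theta$. Let $\mathcal U$ be the set where some $w\in\Omega$ has fewer than $N^{1-\eta/2}$ filters within distance $r$. The bad set is $\mathcal B=\mathcal F\cup\mathcal U$. A superscript $k$ denotes the configurations obtained from a set by changing at most $k$ filters.

Let $E_a=\mathbb E[\,\cdot\mid w_{-a}]$, $\mathcal L=\sum_a(I-E_a)$ and $\mathcal P=I-\mathcal L/N$. Thus $\mathcal P$ is one step of the Gibbs sampler. If $\omega$ lies in the spectrum of $\mathcal L$, there are unit vectors $f$ with $\|(\mathcal L-\omega)f\|_2$ arbitrarily small at fixed $N$. We write $\mathcal Lf=\omega f$ and omit these errors, which are sent to zero before $N\to\infty$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly in the data.

**Lemma 6.** *If $\|f\|_2=1$ and $\mathcal Lf=\omega f$ with $\omega\le1$, then $\|1_{\mathcal B^3}f\|_2$ is negligible.*

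*Proof. Step 1: large fields.* Let $k=\lceil\log^2N\rceil+3$. On $\mathcal F^k$, (A5) gives $\zeta\ge N^\theta/(1+k\Lambda)^2$. Let $w_*$ attain the supremum defining $\zeta$, and let $a$ be an ordinary channel in a cell containing $w_*$.

By (A1) and (A5), $|\Phi(w)^\top G_{-a}y|\ge\zeta-C$ whenever $|w-w_*|\le N^{-1/2}$. Then (A2) and (A3) give $\log Z_a\ge2N^\theta$ for large $N$. So every configuration in $\mathcal F^k$ belongs to at least $\nu N/2$ of the sets

$$F_a=\{u_a(w_a)-\log Z_a\le-N^\theta\}.$$

By definition, $E_a1_{F_a}\le e^{-N^\theta}$. For $i<k$, write

$$1_{\mathcal F^i}\mathcal Pf=\frac1N\sum_a1_{\mathcal F^i\cap F_a}E_af+\frac1N\sum_a1_{\mathcal F^i\setminus F_a}E_a(1_{\mathcal F^{i+1}}f).$$

The first term has norm at most $e^{-N^\theta/2}$. At each configuration the second sum has at most $(1-\nu/2)N$ non-zero terms. By Cauchy–Schwarz, the second term has norm at most $(1-\nu/2)^{1/2}\|1_{\mathcal F^{i+1}}f\|_2$. Since $\mathcal Pf=(1-\omega/N)f$, for large $N$

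$$\|1_{\mathcal F^i}f\|_2\le2e^{-N^\theta/2}+(1-\nu/5)\|1_{\mathcal F^{i+1}}f\|_2 .$$

Iterating from $i=3$ to $k-1$ shows that $\|1_{\mathcal F^3}f\|_2$ is negligible.

*Step 2: sparsely occupied regions.* Jensen's inequality and reversibility give

$$(1-\omega/N)^{2N}\|1_{\mathcal U^3}f\|_2^2\le\mathbb E[1_{\mathcal U^3}\mathcal P^N(f^2)]=\mathbb E[f^2\,\mathcal P^N1_{\mathcal U^3}].$$

It therefore suffices to show that, from any starting point, the chain is in $\mathcal U^3$ after $N$ steps with negligible probability.

At step $t$, let $a_t$ be the chosen channel and $Z^{(t)}$ its normalizer. Let $u_t^-$ and $u_t^+$ be the values of $u_{a_t}$ at the old and the new filter. We use three bounds.

1. The step changes $\Psi$ by $u_t^--u_t^+$. Hence $\sum_tu_t^+\le\sum_tu_t^-+C_0N$.

2. By (A3) and (A4), there is a constant $C_1$ such that $m_t=u_t^-+\Lambda/2$ lies in $[0,C_1N]$ and has conditional mean at most $C_1$. For $q>1$, convexity bounds the conditional mean of $q^{m_t/(C_1N)}$ by $e^{q/N}$. Hence $\sum_tm_t\le qC_1N$, except with probability $(e/q)^q$. This is negligible for $q=\log N/\sqrt{\log\log N}$.

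3. The variable $Z^{(t)}e^{-u_t^+}$ has conditional mean one. Hence $\sum_t\log Z^{(t)}\le\sum_tu_t^++N$, except with probability $e^{-N}$.

Together they give $\sum_t\log Z^{(t)}\le o(N\log N)$. Since $\log Z^{(t)}\ge-\Lambda/2$, only $o(N)$ steps have $Z^{(t)}>N^{\eta/8}$.

Call a step *eligible* if $Z^{(t)}\le N^{\eta/8}$ and $a_t$ is not chosen again. By the bounded differences inequality, at least $\nu N/2$ distinct channels of each cell are chosen, except with probability $e^{-cN}$. So, outside a negligible event, each cell has at least $\nu N/4$ eligible steps.

Fix $w\in\Omega$ and a cell containing it, and condition on the sequence $(a_t)$. Eligibility is then known before the new filter is drawn. By (A2) and (A3), an eligible step in this cell lands within $r/2$ of $w$ with conditional probability at least $p_0=cN^{-3\eta/8}$. Count such a landing as a hit. Then

$$\exp\big(\tfrac12p_0\,\#\{\text{eligible steps in the cell}\}-\#\{\text{hits}\}\big)$$

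is a supermartingale. So the probability of at least $\nu N/4$ eligible steps with fewer than $2N^{1-\eta/2}$ hits is at most $\exp(-cN^{1-3\eta/8})$. Every hit survives to time $N$. A union bound over an $r/2$-net of $\Omega$ completes the proof. ∎

## Appendix C: The spectral gap of the Gibbs sampler

### 1. An inequality for two channels

**Lemma 7.** *Let $(w,w')$ have law proportional to $e^{-j(w,w')}p(dw)\,q(dw')$, with $j$ bounded and $p,q$ probability measures. Put $g=f-\mathbb E[f\mid w']$ and $g'=f-\mathbb E[f\mid w]$. Then*

$$\mathbb E[gg']\ge\mathbb E\big[(1-e^{-j})gg'-\sinh^2(j/2)\,(g-g')^2\big].$$

*Proof.* In $L^2(p\otimes q)$, let $E_p$ and $E_q$ integrate out one variable, and let $Q=(I-E_p)(I-E_q)$, an orthogonal projection. The functions $h=e^{-j}g$ and $h'=e^{-j}g'$ satisfy $E_ph=E_qh'=0$. Therefore

$$\langle h,h'\rangle=\langle Qh,Qh'\rangle\ge-\tfrac14\|Q(h-h')\|^2 .$$

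Since $g-g'$ is a sum of functions of one variable, $Q(g-g')=0$. Thus $\|Q(h-h')\|\le\|(e^{-j}-1)(g-g')\|$. Under the given law this reads $\mathbb E[e^{-j}gg']\ge-\mathbb E[\sinh^2(j/2)(g-g')^2]$, which is the claim. ∎

Given the other filters, the lemma applies to $(w_a,w_b)$ with

$$j_{ab}=\Psi(K)-\Psi(K_{-a})-\Psi(K_{-b})+\Psi(K_{-\{a,b\}}).$$

### 2. The screened interaction

Let $\tilde\Phi_a=G^{1/2}\Phi_a$, $\Pi_{ab}=\tilde\Phi_a^\top\tilde\Phi_b$ and $\Theta_{ab}=|\Pi_{ab}|^2$. The block matrix $\Pi$ satisfies $0\preceq\Pi\preceq I$, and

$$\sum_b\Pi_{ab}\Pi_{ba}=\Phi_a^\top GKG\Phi_a\preceq\Pi_{aa},\qquad\sum_b\Theta_{ab}\le\min(\Lambda/4,\operatorname{tr}\Pi_{aa}).\tag{C1}$$

Consider a configuration outside $\mathcal B$. Let $\bar\Phi$ be the average of $\tilde\Phi_b$ over the $n\ge N^{1-\eta/2}$ filters within distance $r$ of $w_a$. Then $n\bar\Phi\bar\Phi^\top\preceq I$ and $|\tilde\Phi_a-\bar\Phi|\le C_0r$. Hence

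$$\|\Pi_{aa}\|\le\ell:=Cr^2,\qquad\operatorname{tr}\Pi_{aa}\le2DN^{-1+\eta/2}+2C_0^2r^2.\tag{C2}$$

Our choice of $\theta$ gives $\ell N^{4\theta}\to0$.

**Lemma 8.** *Outside $\mathcal B$, we have $\max_{a\ne b}|j_{ab}|=o(1)$. Moreover, there is an $N\times N$ matrix $\Xi$ with $0\preceq\Xi\preceq4N^{2\theta}I$ such that, for all $g\in\mathbb R^N$ and all sets $S$ of channels,*

$$\sum_{a\ne b\in S}\big[(1-e^{-j_{ab}})g_ag_b-\sinh^2(j_{ab}/2)(g_a-g_b)^2\big]=g_S^\top(\Xi-\tfrac12\Theta)g_S+o(1)|g|^2.$$

*The sum is over ordered pairs, and $g_S$ is $g$ set to zero outside $S$.*

*Proof.* For $S=\{a\}$ or $\{a,b\}$, the Woodbury identity gives

$$\Psi(K_{-S})-\Psi(K)=\tfrac12\log\det(I-\Pi_{SS})+\tfrac12z_S^\top(I-\Pi_{SS})^{-1}z_S.$$

For $S=\{a,b\}$, conjugate $I-\Pi_{SS}$ by the inverse square roots of its diagonal blocks. The result is $I-X$, where $X$ has zero diagonal blocks and off-diagonal block $(I-\Pi_{aa})^{-1/2}\Pi_{ab}(I-\Pi_{bb})^{-1/2}$. In particular $\|X\|\le2\ell$. We have

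$$\log\det(I-X)=-(1+O(\ell))\Theta_{ab},\qquad(I-X)^{-1}=I+X+X(I-X)^{-1}X .$$

Put $\xi_a=(I-\Pi_{aa})^{-1}z_a$, $\Xi_{ab}=\xi_a^\top\Pi_{ab}\xi_b$ and $e_{ab}=|\Pi_{ab}\xi_b|^2$. The last two displays give

$$j_{ab}=\Xi_{ab}-\tfrac12\Theta_{ab}+O(\ell\Theta_{ab}+e_{ab}+e_{ba}).\tag{C3}$$

Since $|\xi_a|\le2N^\theta$, the matrix $\Xi$ has the stated bounds, and $\Xi_{aa}\le4\ell N^{2\theta}=o(1)$. Also $\Theta_{ab}\le\ell\Lambda$ for all $a,b$. By (C1),

$$\sum_ae_{ab}\le4\ell N^{2\theta},\qquad\sum_be_{ab}\le4N^{2\theta}\sum_b\Theta_{ab}\le CN^{2\theta}.$$

The Schur test gives $\|e\|\le C\ell^{1/2}N^{2\theta}=o(1)$. So the error matrix in (C3) has operator norm $o(1)$.

Next, $\Xi_{ab}^2\le4N^{2\theta}e_{ba}$. With the bounds above, this gives $\sum_{b\ne a}j_{ab}^2\le C\ell N^{4\theta}=o(1)$. Each summand in the lemma equals $j_{ab}g_ag_b+O(j_{ab}^2(g_a^2+g_b^2))$, and the claim follows. ∎

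### 3. An interval free of spectrum

Let $\mathcal Lf=\omega f$ with $\omega\le1$ and $\|f\|_2=1$, and put $g_a=f-E_af$. Then

$$\mathbb E|g|^2=\omega,\qquad\mathbb E\Big(\sum_ag_a\Big)^2=\omega^2.$$

Let $\chi_{ab}$ be the indicator that no choice of $(w_a,w_b)$ makes the configuration bad. It depends only on the other filters, and it equals one outside $\mathcal B^2$. By Lemma 7,

$$s_{ab}:=\mathbb E\Big[\chi_{ab}\big(g_ag_b-(1-e^{-j_{ab}})g_ag_b+\sinh^2(j_{ab}/2)(g_a-g_b)^2\big)\Big]\ge0 .$$

We have $|j_{ab}|\le1$ wherever $\chi_{ab}=1$, and $\mathbb E[1_{\mathcal B^2}g_a^2]\le4\|1_{\mathcal B^3}f\|_2^2$. By Lemma 6, all contributions of $\mathcal B^2$ remain negligible after summing over pairs. Lemma 8 then gives, for every $S$,

$$\mathbb E\Big(\sum_{a\in S}g_a\Big)^2=\mathbb E|g_S|^2+\sum_{a\ne b\in S}s_{ab}+\mathbb E\big[1_{(\mathcal B^2)^c}\,g_S^\top(\Xi-\tfrac12\Theta)g_S\big]+o(1).\tag{C4}$$

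Take $S$ to be all the channels, and drop the non-negative terms involving $s_{ab}$ and $\Xi$. We claim that

$$\omega^2\ge\kappa\,\omega-o(1),\tag{C5}$$

with $\kappa$ as follows.

*For Theorem 2(a),* (C1) gives $\|\Theta\|\le\Lambda_0/4$, so $\kappa=1-\Lambda_0/8$.

*For Theorem 2(b),* (C1) and (C2) give $\|\Theta\|=o(1)$ outside $\mathcal B$, so $\kappa=1$.

*For Proposition 5,* take cells of diameter at most $1/(4C_0)$, cut out by a cubic grid. Equation (C4) for all channels, with $\|\Theta\|\le C$, gives $\sum_{a\ne b}s_{ab}\le C$. Since $s_{ab}\ge0$, equation (C4) for the set $S_l$ of channels in cell $l$ gives

$$\mathbb E\Big(\sum_{a\in S_l}g_a\Big)^2\le CN^{2\theta}.\tag{C6}$$

Let $\bar\Phi_l$ be the average of $\tilde\Phi_a$ over $S_l$, and put $\Delta_a=\tilde\Phi_a-\bar\Phi_l$ for $a\in S_l$. Then $|\Delta_a|\le1/4$ and

$$g^\top\Theta g=\Big|\sum_ag_a\tilde\Phi_a\tilde\Phi_a^\top\Big|^2,\qquad\tilde\Phi_a\tilde\Phi_a^\top=\bar\Phi_l\bar\Phi_l^\top+\Delta_a\tilde\Phi_a^\top+\bar\Phi_l\Delta_a^\top .$$

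We have $\sum_l|S_l|\bar\Phi_l\bar\Phi_l^\top\preceq\sum_a\tilde\Phi_a\tilde\Phi_a^\top\preceq I$. So each of the two terms containing $\Delta_a$, summed with weights $g_a$, has Frobenius norm at most $|g|/4$. The same inequality gives $|\bar\Phi_l\bar\Phi_l^\top|^2\le\Lambda/(\nu N)$. Therefore

$$g^\top\Theta g\le\tfrac12|g|^2+\frac{2J\Lambda}{\nu N}\sum_l\Big(\sum_{a\in S_l}g_a\Big)^2 .$$

By (C6), the last term has mean $o(1)$. This proves (C5) with $\kappa=3/4$.

### 4. Continuity in the temperature

Let $\omega(s)$ be the spectral gap of $\mathcal L$ for the data $(s\Phi,sy)$. It belongs to the spectrum, and (C5) holds uniformly in $s\in[0,1]$.

The function $\omega(s)$ is continuous. Indeed, $\mathrm{Var}\,f$ and $\mathbb E\,\mathrm{Var}(f\mid w_{-a})$ are both minima of $\mathbb E(f-\varphi)^2$ over fixed classes of functions $\varphi$. The densities at $s$ and $s'$ differ by a factor of at most $e^{CN|s-s'|}$, so these minima do too.

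At $s=0$ the measure is a product, so $\omega(0)=1$. For large $N$, (C5) excludes the value $\kappa/2$. Hence $\omega(s)>\kappa/2$ for all $s$, and (C5) improves this to $\omega(s)\ge\kappa-o(1)$. This proves Proposition 5 and the bounds on $\tau_G$ in Theorem 2, at every $s\in[0,1]$. ∎

## Appendix D: The sampling algorithm

We prove Theorem 1, using the cells of Proposition 5. From now on $\pi$ is unconditioned, and "ordinary" refers to $\nu=1$.

*Every cell is well occupied.* Let $n_l$ be the number of filters in $\Omega_l$. Conditioning on $w_{-a}$ and using (A3) and (A4), we find a constant $C_2\ge1$ such that

$$\pi(n_l=k,\ w_a\notin\Omega_l,\ a\text{ ordinary})\le C_2\,\pi(n_l=k+1,\ w_a\in\Omega_l).$$

For $k\le N/4$, summing over $a$ gives $\frac N2\pi(n_l=k)\le C_2(k+1)\pi(n_l=k+1)$. So $\pi(n_l=k)$ at least doubles at each increment while $k+1\le N/(4C_2)$. With $\nu=1/(8C_2)$, all cells hold at least $\nu N$ filters, except with probability $e^{-cN}$ for large $N$.

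Suppose that $N$ is bounded or $\delta<10e^{-cN}$. Then $e^{C_0N}$ is polynomial in $1/\delta$. Rejection sampling from the prior, and averaging $e^{-\Psi}$ over the prior, prove the theorem in this case. Otherwise we discard the allocations in which some cell has fewer than $\nu N$ filters.

*Sampling a fixed allocation.* By (A1), the logarithm of the conditional density of one filter is $CN$-Lipschitz on its cell. Its values on a grid of mesh $1/N$ give a piecewise constant envelope. By (A2), rejection sampling from this envelope accepts with probability bounded below. So one Gibbs update has polynomial cost.

Start from $\prod_a\gamma_a$, whose density with respect to the target is at most $e^{C_0N}$. The operator $\mathcal P$ is positive semidefinite, with gap at least $1/(2N)$. Hence $O(N^2+N\log(1/\delta'))$ updates give total variation error $\delta'$, for any $s\in[0,1]$.

*Weighing the allocations.* We use the standard telescoping product [18]. The normalizer $\int e^{-\Psi}\prod_ad\gamma_a$ equals one at $s=0$. Its ratio between $s=(k+1)/N$ and $s=k/N$ is the mean, under the measure at $s=k/N$, of a variable in $[e^{-C},e^C]$. By Hoeffding's inequality, polynomially many samples estimate the product of these ratios to relative error $\delta/10$, with failure probability at most $\delta/(10(N+1)^J)$.

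There are at most $(N+1)^J$ occupation vectors $(n_l)$. Multiply the estimate for each retained vector by $N!\prod_l\gamma(\Omega_l)^{n_l}/n_l!$. The sum of these weights estimates $Z$.

To sample, choose an occupation vector in proportion to its weight, draw the filters as above, and permute the channels uniformly. Then draw the readout from its Gaussian conditional law. The total error is at most $\delta$. ∎

## Appendix E: From the Gibbs sampler to Langevin dynamics

We complete the proof of Theorem 2, knowing that $\tau_G\le C$. We use two standard facts [19]. A standard Gaussian conditioned on a convex set has Poincaré constant at most one, as does a Gaussian with covariance at most $I$. Multiplying a density by $e^u$ multiplies its Poincaré constant by at most $e^{\sup u-\inf u}$.

*The filters.* Let $\mathbb E_\pi f=0$, let $A$ be a large constant, and put $\mathcal W=\{\zeta^2>A\log N/(1+\Lambda)^2\}$.

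If $\zeta_{-a}^2\le A\log N$, then by (A3) the conditional law of $w_a$ has Poincaré constant at most $CN^{A/2}$. Otherwise, by (A5), the configuration lies in $\mathcal W$ for every $w_a$. Hence

$$\mathbb Ef^2\le CN^{A/2}\,\mathbb E|\nabla f|^2+CN\,\mathbb E[1_{\mathcal W}f^2].\tag{E1}$$

At least half of the channels are ordinary, so by (A5)

$$1_{\mathcal W}\le\frac2N\sum_a1\{u_a(w_a)\le C\}\;1\{\zeta_{-a}^2\ge A\log N/(1+\Lambda)^4\}.$$

Fix $w_{-a}$ such that the second indicator equals one. For $A$ large enough, (A1)–(A3) give a set $U\subset\Omega$ with $\gamma(U)\ge cN^{-M/2}$ on which $u_a\ge(M+2)\log N$.

As a function of $w_a$, the means of $f$ under $\gamma$ and under $\gamma(\cdot\mid U)$ differ by at most $(\mathrm{Var}_\gamma f/\gamma(U))^{1/2}$. Therefore

$$\int f^2d\gamma\le\frac3{\gamma(U)}\int|\nabla_af|^2d\gamma+\frac2{\gamma(U)}\int_Uf^2d\gamma .$$

Since $u_a\ge-\Lambda/2$ everywhere, this implies

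$$\int_{u_a\le C}f^2e^{u_a}d\gamma\le CN^{M/2}\int\big(|\nabla_af|^2+N^{-M-2}f^2\big)e^{u_a}d\gamma .$$

Thus $\mathbb E[1_{\mathcal W}f^2]\le CN^{M/2}\,\mathbb E|\nabla f|^2+CN^{-2}\,\mathbb Ef^2$. Substituting in (E1) shows that $\pi$ has Poincaré constant at most $N^C$ for large $N$.

*The readout.* Let $H=\frac12|y-\sum_a\Phi_av^a|^2$. Given the filters, the readout is Gaussian with means $z_a$ and covariance at most $I$. The residual $y-\sum_a\Phi_av^a$ has conditional second moment at most $CN$. By (A1), (A4) and the equivalence of Gaussian moments, $\mathbb E[|\nabla_wH|^2\mid w]\le CN^2$ almost everywhere.

For a function $f$ of all the weights,

$$\nabla_w\mathbb E[f\mid w]=\mathbb E[\nabla_wf\mid w]-\mathrm{Cov}(f,\nabla_wH\mid w),\qquad\mathrm{Var}(f\mid w)\le\mathbb E[|\nabla_vf|^2\mid w].$$

The law of total variance and Cauchy–Schwarz now give $\tau_L\le N^C$, with a larger $C$.

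*Starting from the prior.* The prior mean of $H$ is at most $C_0N$. Conditioning the prior on $H\le2C_0N/\delta$ changes it by at most $\delta/2$ in total variation. The conditioned prior has density at most $2e^{2C_0N/\delta}$ with respect to the posterior. Its $\chi^2$ distance from the posterior decays as $e^{-2t/\tau_L}$, so a time $C\tau_LN/\delta$ suffices. ∎

## Appendix F: Slow and hard instances

### 1. Proof of Theorem 3

Let $D$ be a power of two, $P=2D$ and $N=\lceil P/\alpha\rceil$, so that $\Lambda\le\alpha$. Let $(h_{ki})$ be a $D\times D$ Hadamard matrix and $L$ a large constant. For $s\in\{1,2\}$, pattern $(k,s)$ has patches $x_i=Lh_{ki}e_s$ and label zero. Then $K=\Sigma\otimes I_D$, where

$$\Sigma_{ss'}=\frac1N\sum_a\tanh(Lw_{a,s})\tanh(Lw_{a,s'}),\qquad e^{-\Psi}=\det(I+\Sigma)^{-D/2}.$$

Put $m=\Sigma_{12}$. Let $\mathcal E$ be the event that the average over $a$ of $1-|\tanh(Lw_{a,1})\tanh(Lw_{a,2})|$ is at most $\delta$. By Chernoff's bound, $\mathcal E^c$ has prior probability at most $e^{-c(L)N}$, where $c(L)\to\infty$ as $L\to\infty$ at fixed $\delta$.

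On $\mathcal E$ we have $\Sigma_{ss}\ge1-2\delta$, and $m$ is within $\delta$ of the average of the signs of $w_{a,1}w_{a,2}$. Under the prior these are independent fair signs, independent of $\mathcal E$. Their Cramér rate function is $\mathcal I(x)=x^2/2+O(x^4)$. Since $\det(I+\Sigma)\le4-m^2$ and $D/2=\alpha N/4+O(1)$, restricting to $m\ge x$ gives

$$Z\ge4^{-D/2}\exp\Big(N\big[\alpha x^2/16-\mathcal I(x+\delta)-o(1)\big]\Big).$$

The contribution of $\{|m|\le\delta\}$ to $Z$ is at most $4^{-D/2}e^{C\delta N}+e^{-c(L)N}$, with $C$ depending only on $\alpha$. Since $\alpha>8$, we can choose $x$ small, then $\delta$ small, then $L$ large, so that $\pi(|m|\le\delta)\le e^{-cN}$.

The law of $m$ is symmetric. So the function $f=\max(-1,\min(1,2m/\delta))$ has variance at least $1/2$. Its gradient is bounded, and one Gibbs update changes $m$ by at most $2/N$. Both Dirichlet forms of $f$ are therefore at most $CN\,\pi(|m|\le\delta)$, which proves the theorem. ∎

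*Feature learning at small load.* Keep these inputs, take any $\alpha>0$, and set all labels to one. On $\mathcal E$, the energy $\Psi$ gains the term $D[(2+m)^{-1}+O(\delta)]$. Moving from $m=0$ to $m=x$ now gains order $Nx$ and costs order $Nx^2$. The same comparison gives $\pi(|m|\le\delta)\le e^{-cN}$ for suitable $\delta$ and $L$. The number $m$ is the entry of the similarity matrix between patterns $(k,1)$ and $(k,2)$, and it vanishes at infinite width.

### 2. Proof of Theorem 4

For some $c>0$, it is NP-hard to approximate the minimum vertex cover of a cubic graph within a factor $1+c$ [20]. Take a cubic graph with $n$ vertices, $n$ large. Its minimum cover has size $k_*\ge n/2$. Put $N=n^{\lceil12/\varepsilon\rceil}$ and

$$\hat x_j=(1+n^{-3})\,\frac{(n^2-j^2,\ 2nj)}{n^2+j^2},\qquad\phi_j(w)=\sigma(w\cdot\hat x_j),\qquad j=1,\dots,n.$$

The directions of the $\hat x_j$ lie in one quadrant and are at least $1/n$ apart. On the unit disc, $\phi_j$ is supported on two antipodal caps of angular width $O(n^{-3/2})$, so the supports are disjoint. Also $|\phi_j|\le n^{-3}$ and $\gamma(\phi_j\ge n^{-3}/2)\ge n^{-C}$.

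Create $nN$ blocks of type $(j,j)$ for each vertex $j$, with label $0$. Create $nN$ blocks of type $(i,j)$ for each edge $ij$, with label $n^{-4}$. Give each block its own row $h$ of a Hadamard matrix of order $D/2=O(n^2N)$. A block of type $(i,j)$ consists of $n^9$ copies of the pattern whose patches are $(h_k\hat x_i)_k$ followed by $(h_k\hat x_j)_k$. Then $P=\frac52n^{11}N\le N^{1+\varepsilon}$.

Put $q_j=(n^8/N)\sum_a\phi_j(w_a)^2$. Since $\sigma$ is odd and the rows are orthogonal, $K$ is block diagonal. A block of type $(i,j)$ has rank at most one, with eigenvalue $n(q_i+q_j)/2$ on the constant vector. Thus $\Psi=\text{const}+\frac{nN}2\mathcal S$, where

$$\mathcal S=\sum_j\log(1+nq_j)+\sum_{\text{edges }ij}\psi\Big(\frac1n+\frac{q_i+q_j}2\Big),\qquad\psi(t)=\log t+\frac1t-1\ge0 .$$

For each vertex $j$ of a minimum cover, place $N/n^2$ filters in $\{\phi_j\ge n^{-3}/2\}$. Place the remaining filters in $\{|w|\le1/2\}$. Then $q_j\in[1/4,1]$ on the cover and $q_j=0$ elsewhere, so $\mathcal S\le k_*\log n+Cn$. These configurations have prior probability at least $n^{-CN}$. Hence

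$$\pi\big(\mathcal S>k_*\log n+(C+1)n\big)\le n^{CN}e^{-n^2N/2}\to0 .$$

Given a sample, select every vertex with $q_j\ge(\log n)^{-2}$, and add one endpoint of each edge left uncovered. Each vertex of the first kind contributes at least $\log n-2\log\log n$ to $\mathcal S$. Each uncovered edge contributes at least $\log n$. So with probability at least $3/4-o(1)$ we obtain a cover of size at most $(1+o(1))k_*$. Rounding the filters to $O(\log n)$ bits does not affect this conclusion. Covers can be verified, so NP = RP. ∎

### 3. The bound on the filters is needed

Take the unconditioned Gaussian prior and the soft-threshold activation. Let $M=D=T=\lambda_1=1$ and $P=N$, with all inputs equal to $N^{-1/4}$ and all labels equal to one.

If every $|w_a|\le N^{1/4}$, then $\Psi=N/2$. Moving one filter into $[2N^{1/4},3N^{1/4}]$ costs a prior factor of at least $e^{-C\sqrt N}$ and gives $\Psi\le N/4+1$. So with high probability some filter exceeds $N^{1/4}$ in modulus. By exchangeability, $\pi(|w_1|>N^{1/4})\ge1/(2N)$.

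The likelihood does not depend on $w_1$ in the range $|w_1|\le N^{1/4}$. Hence the shell $N^{1/4}-1\le|w_1|\le N^{1/4}$ has posterior mass at most $e^{-c\sqrt N}$. An odd test function of $w_1$ that rises from $0$ to $1$ across this shell gives $\tau_L\ge e^{c'\sqrt N}$.
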